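# A short proof that DASSO traces the Dantzig selector path

Claude

*Autonomous unpublished manuscript*

**Summary.** James, Radchenko and Lv showed that, under a one at a time condition, their DASSO algorithm computes a complete solution path for the Dantzig selector. We give a simpler, self-contained proof. At a break point, the zero coefficients and the zero slacks form a system of coordinates in which a penalized version of the problem separates. Optimality can therefore be tested one coordinate at a time, and it passes to the next break point by increasing a single number, as in the method of Gass and Saaty. The proof needs no dual vector and quotes no theorem of linear programming. It treats both kinds of break point together, allows ties in the choice of direction and includes finite termination.

*Keywords*: Dantzig selector; DASSO; Parametric optimization; Solution path

## 1. Introduction

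Let a response $Y\in\mathbb R^n$ be regressed on an $n\times p$ matrix $X=(x_1,\ldots,x_p)$, where $p$ may exceed $n$. Write $c(\beta)=X^{\mathrm T}(Y-X\beta)$ for the covariances between the predictors and the residual. For $\lambda\ge0$, the Dantzig selector (Candes and Tao, 2007) solves

$$\min\|\beta\|_1\qquad\text{subject to }\|c(\beta)\|_\infty\le\lambda. \tag{1}$$

Several algorithms compute solutions for all $\lambda$ at once, as least angle regression does for the lasso (Efron *et al.*, 2004). They include DASSO (James *et al.*, 2009), primal dual pursuit (Asif and Romberg, 2009, 2010), the parametric simplex method (Pang *et al.*, 2017) and the homotopy of Brauer *et al.* (2018). The original proof that DASSO is correct takes its central step from the theory of parametric linear programming. The other three methods are justified by following a dual solution alongside the primal one.

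Our contribution is an elementary proof of theorem 1 of James *et al.* (2009). We regard $\lambda$ as a variable and study

$$F_\theta(\beta,\lambda)=\|\beta\|_1+\theta\lambda\qquad\text{on}\qquad P=\{(\beta,\lambda):\|c(\beta)\|_\infty\le\lambda\}. \tag{2}$$

If $(\beta,\lambda)$ minimizes $F_\theta$ over $P$, then $\beta$ solves problem (1) for that $\lambda$. We show that each segment of the DASSO path consists of such minimizers. The device of raising $\theta$ until the criterion becomes flat along an edge is due to Gass and Saaty (1955). What we add is a choice of coordinates in which this device is justified in a few lines and is seen to be exactly the DASSO rule.

A small example shows the idea. Take two predictors of unit length with $x_1^{\mathrm T}x_2=\frac12$ and $X^{\mathrm T}Y=(3,2)^{\mathrm T}$. The first DASSO step ends at $\beta=(2,0)^{\mathrm T}$, $\lambda=1$. Three quantities vanish there: $\beta_2$ and the slacks $\sigma_j=\lambda-c_j(\beta)$, $j=1,2$. Using them as coordinates, we find that near this point

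$$F_\theta=(2+\theta)+\{|\beta_2|+(1-\tfrac32\theta)\beta_2\}+(2-\theta)\sigma_1+(2\theta-2)\sigma_2,$$

and the only constraints are $\sigma_1,\sigma_2\ge0$. Term by term, the point is a minimizer exactly when $1\le\theta\le\frac43$. At $\theta=\frac43$ we can raise $\beta_2$ at no cost, and this is the next DASSO step.

Section 2 states the algorithm and the theorem. Section 3 compares the proof with earlier arguments, and Section 4 is a brief discussion. Appendices A and B specify the two main steps of the algorithm, and Appendix C contains the proof.

## 2. DASSO algorithm

As in James *et al.* (2009), the columns of $X$ have unit length. Nothing is assumed about its rank. We suppose that $X^{\mathrm T}Y\ne0$, since otherwise the zero vector solves problem (1) for every $\lambda$. The columns of $X$ with indices in $I$ form the matrix $X_I$.

### 2.1. The algorithm

*Step 1:* start from $\beta^1=0$ and $l=1$.

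*Step 2:* put $\lambda_l=\|c(\beta^l)\|_\infty$. Form the active set $\mathcal A=\{j:|c_j(\beta^l)|=\lambda_l\}$, the signs $s_j=\operatorname{sgn}c_j(\beta^l)$ and the support $\mathcal B=\{j:\beta^l_j\ne0\}$.

*Step 3:* use the rule in Appendix A to add one index to $\mathcal B$ or delete one from $\mathcal A$. Call the resulting sets $\mathcal A'$ and $\mathcal B'$. Let $h\in\mathbb R^p$ vanish outside $\mathcal B'$, with $h_{\mathcal B'}=(X_{\mathcal A'}^{\mathrm T}X_{\mathcal B'})^{-1}s_{\mathcal A'}$.

*Step 4:* put $\beta^{l+1}=\beta^l+\gamma h$, with $\gamma$ as in Appendix B.

*Step 5:* if $c(\beta^{l+1})=0$, stop with $L=l+1$ and $\lambda_L=0$. Otherwise increase $l$ by 1 and return to step 2.

The *one at a time* condition requires a single event at each break point before the last: either one index becomes active or one coefficient reaches zero. We use it only through the consequence recorded in Section 2.1 of James *et al.* (2009):

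$$|\mathcal A|=|\mathcal B|+1\quad\text{after each execution of step 2.} \tag{3}$$

### 2.2. Theoretical justification

**Theorem 1** (James *et al.*, 2009). Assume the one at a time condition, and let ties in the direction step be resolved in any way. Then every step of DASSO can be carried out, and the algorithm stops after finitely many iterations, with

$$\|X^{\mathrm T}Y\|_\infty=\lambda_1>\lambda_2>\cdots>\lambda_L=0.$$

For $l<L$ and $0\le u\le1$, the vector $(1-u)\beta^l+u\beta^{l+1}$ solves problem (1) for $\lambda=(1-u)\lambda_l+u\lambda_{l+1}$.

The proof is an induction with two hypotheses. The coefficients and slacks that vanish at $(\beta^l,\lambda_l)$ form a system of coordinates, and this point minimizes $F_\theta$ over $P$ for some $\theta$. Both hold at the start, with $\theta=0$. An iteration exchanges one coordinate for another and replaces $\theta$ by the rate at which $\|\beta\|_1$ grows along the new segment.

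## 3. The present proof *versus* earlier proofs

James *et al.* (2009) discard the inactive constraints and put the relaxed problem in standard form. They cite Bazaraa *et al.* (1990) for the fact that some entering column gives an optimal continuation, and identify that column by inverting a block matrix. They write out the case of a new active constraint and leave the case of a zero crossing to the reader. In our proof, lemma 1 and a comparison of two values of $\theta$ replace the relaxed problem and the cited theory. One substitution replaces the block inverse. The two cases become one, since in each an affine function reaches zero.

Asif and Romberg (2009, 2010) maintain a dual vector satisfying four optimality conditions, and find a dual direction and a dual step length at each break point. They handle a zero crossing by introducing an artificial entering index. Pang *et al.* (2017) maintain primal and dual simplex dictionaries. Brauer *et al.* (2018) prove progress by Farkas's lemma and an equivalence among four statements. They need no one at a time condition, but their algorithm is different and solves two linear programs per iteration. To obtain theorem 1 from any of these analyses, one would still have to match the method to the DASSO rule, which is the job of our lemma 2. In place of their dual solutions we carry only the number $\theta$.

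The closest argument is that of Gass and Saaty (1955), now known as the shadow vertex method. Gärtner *et al.* (2013) describe it for simple polytopes and generic objectives, and Yao and Lee (2014) apply parametric linear programming of this kind to $L_1$-penalized estimation. Lemma 1 is a version of the familiar test of a vertex along its edges; see Ziegler (1995), section 3.2. We claim neither idea as new. The saving comes from using them directly in the variables $(\beta,\lambda)$, with the absolute values left in the criterion. No conversion to a linear program is then needed, and one coordinate system yields optimality, the invertibility of the matrices in step 3 and termination.

## 4. Discussion

Drawing on Rosset and Zhu (2007), James *et al.* (2009) note that the penalized form of the Dantzig selector has a piecewise constant path. Our proof shows how the two paths fit together. Let $\theta_l$ be the growth in $\|\beta\|_1$ per unit decrease in $\lambda$ on the $l$th segment, with $\theta_0=0$. These numbers are non-decreasing. For $l<L$, the iterate $\beta^l$ minimizes $\|\beta\|_1+\theta\|c(\beta)\|_\infty$ at $\theta=\theta_{l-1}$ and at $\theta=\theta_l$, and hence for all $\theta$ in between.

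They also remark, outside their theorem, that both index sets end with $\operatorname{rank}(X)$ elements. This requires a further assumption, as two orthonormal predictors with $Y=x_1$ show. It holds if the least squares fit is not in the span of fewer than $\operatorname{rank}(X)$ columns. Indeed, in the last iteration invertibility gives $|\mathcal A'|=|\mathcal B'|\le\operatorname{rank}(X)$, while the least squares fit $X\beta^L$ lies in the span of $X_{\mathcal B'}$.

## Appendix A: Direction step

We restate the rule of James *et al.* (2009). Put $K=|\mathcal A|$ and $M=\operatorname{diag}(s_{\mathcal A})X_{\mathcal A}^{\mathrm T}X$. If $\mathcal B$ is empty, add the single active index to it. Otherwise form the $K\times(2p+K)$ matrix

$$A=(-M\quad M\quad I).$$

Columns $j$ and $p+j$ belong to the coefficient $\beta_j$, and column $2p+m$ belongs to the $m$th active index. Set $d_i=1$ for $i\le2p$ and $d_i=0$ otherwise. Let $\tilde B$ be the $K\times(K-1)$ matrix with columns $-\operatorname{sgn}(\beta^l_j)M_j$, $j\in\mathcal B$. Split off the last row of $\tilde B$ and of each column $A_i$, and define

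$$\tilde B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\qquad A_i=\begin{pmatrix}A_{i1}\\A_{i2}\end{pmatrix},\qquad q_i=A_{i2}-B_2B_1^{-1}A_{i1},\qquad\alpha=B_2B_1^{-1}\mathbf 1-1.$$

Choose

$$i^*\in\underset{i:\ q_i\ne0,\ \alpha/q_i>0}{\arg\max}\ \frac{\mathbf 1^{\mathrm T}B_1^{-1}A_{i1}-d_i}{|q_i|}. \tag{4}$$

If column $i^*$ belongs to a coefficient, add its index to $\mathcal B$. If it belongs to an active index, delete that index from $\mathcal A$. In all cases $|\mathcal A'|=|\mathcal B'|\ge1$.

The original description lists $\mathcal A$ in order of entry and presupposes that $B_1$ is invertible. Should it be singular, we reorder $\mathcal A$. Appendix C.2 shows that a suitable order always exists, and that all suitable orders lead to the same choices.

## Appendix B: Distance step

With $c=c(\beta^l)$ and any $k\in\mathcal A'$, put $\gamma=\min(\gamma_1,\gamma_2,\lambda_l)$, where

$$\gamma_1=\min_{j\notin\mathcal A'}{}^{\!+}\left\{\frac{c_k-c_j}{(x_k-x_j)^{\mathrm T}Xh},\ \frac{c_k+c_j}{(x_k+x_j)^{\mathrm T}Xh}\right\},\qquad\gamma_2=\min_j{}^{\!+}\left\{-\frac{\beta_j^l}{h_j}\right\}.$$

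Here $\min^+$ runs over the fractions that are defined and positive, and is $\infty$ if there are none. The bound $\lambda_l$ makes the original stopping rule explicit: the step ends if the active covariances reach zero.

These formulae have a simple meaning. The $p$ coefficients $\beta_j$ and the $2p$ *slacks* $\lambda\pm c_j(\beta)$ are affine functions of $z=(\beta,\lambda)$. Call these $3p$ functions *markers*, and consider the line

$$z(t)=(\beta^l+th,\ \lambda_l-t).$$

On this line $c_k=s_k(\lambda_l-t)$ for every $k\in\mathcal A'$, so the two slacks of $k$ equal $0$ and $2(\lambda_l-t)$. The fractions in $\gamma_1$ are the zeros of the other slacks, and those in $\gamma_2$ are the zeros of the coefficients. Thus *$\gamma$ is the first $t>0$ at which a marker that is not constant on the line vanishes.*

## Appendix C: Proof of theorem 1

The set $P$ consists of the points at which all slacks are non-negative. Call $z=(\beta,\lambda)\in P$ a *corner* if $\lambda>0$, exactly $p+1$ markers vanish at $z$, and $z$ is their only common zero. An affine map from $\mathbb R^{p+1}$ to itself with exactly one zero is a bijection, so these markers are *coordinates* on $\mathbb R^{p+1}$ with origin $z$.

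A *move* at $z$ is a vector that raises one slack coordinate by 1, or raises or lowers one coefficient coordinate by 1, and leaves the other $p$ coordinates unchanged. Let $\mathcal B$ be the support of $\beta$. Write a move as $e=(v,-a_e)$ with $v\in\mathbb R^p$, and put

$$b_e=\sum_{j\in\mathcal B}\operatorname{sgn}(\beta_j)v_j+\sum_{j\notin\mathcal B}|v_j|.$$

Along $z+te$, $t\ge0$, the value of $\lambda$ falls at rate $a_e$. As long as no marker that is non-zero at $z$ has passed through zero,

$$z+te\in P\qquad\text{and}\qquad F_\theta(z+te)=F_\theta(z)+t(b_e-\theta a_e). \tag{5}$$

Among the moves with $a_e>0$, those that minimize $b_e/a_e$ are called *cheapest*. We use two lemmas, proved below.

**Lemma 1.** A corner minimizes $F_\theta$ over $P$ if and only if $b_e\ge\theta a_e$ for all its moves. At every corner some move has $a_e>0$.

**Lemma 2.** If $z^l=(\beta^l,\lambda_l)$ is a corner, then step 3 can be carried out, and $(h,-1)=e/a_e$ for a cheapest move $e$.

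We show by induction that, whenever $\lambda_l>0$, the point $z^l$ is a corner that minimizes some $F_\theta$ over $P$. At $z^1$ all $p$ coefficients vanish and, by condition (3), so does exactly one slack. These equations determine $z^1$, which clearly minimizes $F_0$.

Suppose that the claim holds for $z^l$ and $\theta$. Take $e$ from lemma 2 and set $\theta'=b_e/a_e$. By lemma 1, $\theta'\ge\theta$. A move $f$ with $a_f>0$ satisfies $b_f\ge\theta'a_f$ because $e$ is cheapest. A move with $a_f\le0$ satisfies $b_f\ge\theta a_f\ge\theta'a_f$. By lemma 1 again, $z^l$ minimizes $F_{\theta'}$.

By Appendix B and statement (5), the segment $z(t)=z^l+te/a_e$, $0\le t\le\gamma$, lies in $P$, and $F_{\theta'}$ is constant on it. All its points therefore minimize $F_{\theta'}$. In particular, $\beta^l+th$ solves problem (1) for $\lambda=\lambda_l-t$. One slack of each $k\in\mathcal A'$ stays at zero, so $\lambda_{l+1}=\lambda_l-\gamma<\lambda_l$ and $z^{l+1}=z(\gamma)$.

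Now let $\lambda_{l+1}>0$. The $p$ coordinates that $e$ leaves unchanged vanish together exactly on the line $z(t)$. The marker that ends the step vanishes at just one point of that line. So $z^{l+1}$ is the only common zero of these $p+1$ markers. No other marker vanishes there: each active index has exactly one zero slack, so condition (3) puts the total at $|\mathcal A|+p-|\mathcal B|=p+1$. Hence $z^{l+1}$ is a corner, and the induction is complete.

There are finitely many corners, since each is determined by its set of vanishing markers. None is visited twice, because $\lambda_l$ strictly decreases. The algorithm therefore reaches $\lambda_L=0$ after finitely many iterations. ∎

### C.1. Proof of lemma 1

Let $z=(\beta,\lambda)$ be a corner and let $z'=(\beta',\lambda')\in P$. The slack coordinates of $z'$ are non-negative, so reading off its coordinates gives $z'-z=\sum_e t_ee$, with $t_e\ge0$ and one move for each coordinate. For $j\notin\mathcal B$, only one of these moves changes $\beta_j$. For $j\in\mathcal B$, we have $|\beta'_j|\ge\operatorname{sgn}(\beta_j)\beta'_j$. Consequently

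$$\|\beta'\|_1\ge\|\beta\|_1+\sum_et_eb_e,\qquad\lambda'=\lambda-\sum_et_ea_e. \tag{6}$$

Thus $F_\theta(z')\ge F_\theta(z)+\sum_et_e(b_e-\theta a_e)$, and the condition is sufficient. It is necessary by statement (5) with $t$ small.

Finally, take $\beta'$ to be a least squares solution and $\lambda'=0$. Then expression (6) gives $\sum_et_ea_e=\lambda>0$, so some $a_e$ is positive. ∎

### C.2. Proof of lemma 2

The coordinates at $z^l$ are the coefficients $\beta_j$, $j\notin\mathcal B$, and the slacks $\lambda-s_kc_k(\beta)$, $k\in\mathcal A$. A displacement $(v,-a)$ changes these slacks by

$$Mv-a\mathbf 1. \tag{7}$$

If $\mathcal B$ is empty, let $\mathcal A=\{k\}$. The move that raises the slack has $a=-1$. The move that changes $\beta_j$ by $\pm1$ has $b=1$ and $a=\pm s_kx_k^{\mathrm T}x_j\le1$, with equality for $j=k$ and the sign $s_k$. So adding $k$ to $\mathcal B$ corresponds to a cheapest move.

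Otherwise put $w_j=\operatorname{sgn}(\beta_j^l)v_j$ for $j\in\mathcal B$. If $v$ vanishes outside $\mathcal B$ and $\tilde Bw=0$, then $(v,0)$ changes no coordinate, so $w=0$. Hence $\tilde B$ has rank $K-1$, and some order of its rows makes $B_1$ invertible. Fix any such order.

For $j\in\mathcal B$, columns $j$ and $p+j$ of $A$ are columns of $\tilde B$ up to sign. They have $q_i=0$ and are excluded from rule (4). The other columns correspond one to one with the moves: column $j$ raises $\beta_j$, column $p+j$ lowers it and column $2p+m$ raises the $m$th slack. By expression (7), the move for column $i$ satisfies

$$\tilde Bw+A_i=-a\mathbf 1,\qquad b=\mathbf 1^{\mathrm T}w+d_i.$$

The first $K-1$ rows give $w=-B_1^{-1}(A_{i1}+a\mathbf 1)$. Substituting into the last row and into the formula for $b$ yields

$$q_i=\alpha a,\qquad\mathbf 1^{\mathrm T}B_1^{-1}A_{i1}-d_i=-b-a\,\mathbf 1^{\mathrm T}B_1^{-1}\mathbf 1.$$

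The last column of $A$ has $q_i=1$, so $\alpha\ne0$. Rule (4) therefore ranges over exactly the moves with $a>0$, which exist by lemma 1, and it maximizes

$$-\frac{b/a+\mathbf 1^{\mathrm T}B_1^{-1}\mathbf 1}{|\alpha|}.$$

Its maximizers are precisely the cheapest moves.

Whether or not $\mathcal B$ is empty, the coordinates that the chosen move $e$ leaves unchanged are the coefficients outside $\mathcal B'$ and the slack coordinates indexed by $\mathcal A'$. By expression (7), the multiples of $e$ are thus exactly the vectors $(v,-a)$ such that $v$ vanishes outside $\mathcal B'$ and

$$X_{\mathcal A'}^{\mathrm T}X_{\mathcal B'}v_{\mathcal B'}=a\,s_{\mathcal A'}.$$

Since $a_e>0$, exactly one multiple has $a=1$. The square matrix $X_{\mathcal A'}^{\mathrm T}X_{\mathcal B'}$ is therefore invertible, and $(h,-1)=e/a_e$. ∎
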